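\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\LARGE \bf Exploiting Deep Fades for Almost Sure, Collision-Free\\ Planar Formation Control with Over-the-Air Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planar single-integrator agents that agree on the location of a formation by Over-the-Air (OtA) consensus and avoid collisions through a repulsive potential field.
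The known convergence theorem for this setting states that the velocities vanish, possibly in a local minimum.
We keep the potential and the three broadcasts per update, and modify the controller so that a weak pilot signal lowers an agent's attraction along one coordinate axis.
For any number of agents, any well-posed formation and every collision-free initial configuration, the formation is then achieved with probability one and without collisions.
The mean error decays exponentially, at a rate that we do not quantify.
The result assumes a noiseless channel with deep fades (independent uniform or Rayleigh coefficients suffice), directed graphs that are rooted over windows of bounded length, and common coordinate axes that avoid finitely many directions.
We also prove that the original controller, with a small gain, fails with positive probability on an open set of initial configurations of four agents.
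\end{abstract}

\section{Introduction}
In consensus-based \emph{formation control}, a team of robots negotiates a common point, and each robot moves to a prescribed displacement from it.
Over-the-Air (OtA) consensus makes the negotiation cheap.
All agents transmit at once, the wireless channel adds their signals, and division by a received pilot turns the sum into a convex combination~\cite{molinari2018}.
In the plane this takes three orthogonal transmissions per update for a team of any size~\cite{molinari2019}.

Epp, Molinari and Raisch~\cite{epp2024} added collision avoidance to this scheme by means of an artificial potential field.
Their Theorem~1 states that all velocities tend to zero if the graph is strongly connected at every update and the agents start outside each other's repulsion range.
The agents may, however, stop in a local minimum.
From simulations, the authors suggest that this outcome is non-generic and that asymmetries such as time-varying channel coefficients may prevent it.
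They leave the problem open.
Their later work~\cite{epp2026} treats heterogeneous agents, but without collision avoidance.

Outside the OtA setting, two kinds of remedies are common.
The first redesigns the vector field, using tuned navigation functions~\cite{koditschek,dimarogonas}, centralized hybrid control~\cite{arslan}, or priorities with goals spaced widely enough for a robot to pass between them~\cite{verginis}.
Such designs typically converge from almost all initial conditions.
A recent method modulates speeds along fixed paths and covers the conflicts that can be resolved in this way, which excludes head-on encounters~\cite{sinhmar}.
The second kind adds exploratory motion, such as random walks~\cite{barraquand}, Gibbs sampling~\cite{xi} or intermittent diffusion~\cite{frederick}.
Escape is then possible because the noise can drive a robot in any direction.

We show that a much weaker kind of randomness is enough, and that a fading channel supplies it.
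Each agent lowers its attraction gain along one axis when its pilot is weak.
The repulsion is that of~\cite{epp2024}, and the attraction never points away from the reference in either coordinate.
Theorem~\ref{thm:main} improves on~\cite[Theorem~1]{epp2024} as follows.
\begin{itemize}
\item The desired formation is achieved almost surely, and the mean error decays exponentially. This includes formations too dense for an agent to pass between two others. No parameter has to be tuned.
\item Every collision-free initial configuration is allowed.
\item The graphs need only be rooted over windows of bounded length. Each single graph may be disconnected.
\end{itemize}
Besides modifying the controller, we add two hypotheses.
The channel must have deep fades, as does the channel simulated in~\cite{epp2024}, and the coordinate axes must avoid finitely many directions.
Some modification is necessary: for a square formation and a small gain, the controller of~\cite{epp2024} can be trapped from an open set of initial configurations (Proposition~\ref{prop:trap}).

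The main difficulty is deterministic.
We must show that every configuration can be steered close to the formation by choosing small nonnegative gains.
Passing from such an accessibility property to almost sure convergence is a standard idea for randomly switched systems, see e.g.~\cite{benaim}.

Sections~\ref{sec:notation} and~\ref{sec:pre} fix the notation and the problem.
Section~\ref{sec:comm} describes the channel and Section~\ref{sec:ctrl} the controller.
The main theorem is stated and proved in Section~\ref{sec:conv}.
Section~\ref{sec:example} gives the four-agent example, and Section~\ref{sec:concl} concludes.

\section{Notation} \label{sec:notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_\infty$ for the maximum norm and $\mathbb{I}_m$ for the $m\times m$ identity matrix.
For $s\in\R$, let $[s]_+=\max\{s,0\}$ and $[s]_-=\max\{-s,0\}$.
The coordinates of $v\in\R^2$ are $v^x$ and $v^y$, and positions are abbreviated as $p_i=(x_i,y_i)$.
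A symbol without its agent index, such as $p$ or $d$, denotes the stacked vector in $\R^{2n}$.

In a directed graph on $\mathcal{N}=\{1,\dots,n\}$, an arc $(j,i)$ means that $i$ hears $j$, and $\mathcal{N}_i$ is the set of agents heard by $i$.
A \emph{root} is a node with a directed path to every other node.
A graph that has a root is \emph{rooted}.

\section{Preliminaries} \label{sec:pre}
We use the model of~\cite{epp2024}.
There are $n\geq2$ agents with dynamics $\dot p_i=u_i\in\R^2$.
They communicate at deterministic times $0=t_0<t_1<\dots$, where
\[
0<\underline\Delta\leq t_{k+1}-t_k\leq\bar\Delta .
\]
Given are displacements $d_i\in\R^2$, a safety distance $\delta_s>0$ and a repulsion range $\delta_c>\delta_s$.
The collision-free configurations form the open set
\[
\mathcal{S}=\{p : \norm{p_i-p_j}>\delta_s \text{ for all } i\neq j\}.
\]
Two agents are \emph{in contact} if their distance is less than $\delta_c$.

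\begin{assumption}[Formation and axes] \label{as:form}
The formation is well-posed, i.e., $\norm{d_i-d_j}>\delta_c$ for $i\neq j$.
The common coordinate axes are such that, for $i\neq j$,
\begin{equation} \label{eq:axes}
d_i^x\neq d_j^x,\qquad d_i^y\neq d_j^y,\qquad |d_i^x-d_j^x|\neq\delta_c .
\end{equation}
\end{assumption}
Condition~\eqref{eq:axes} does not restrict the formation.
It excludes finitely many orientations of the frame in which the controller is implemented.

\section{Communication Model} \label{sec:comm}
At time $t_k$, each agent $j$ broadcasts the two entries of a vector $\mu_j(t_k)$ and the pilot value $1$.
Let $\mathcal{G}(t_k)$ be the communication graph, with neighbor sets $\mathcal{N}_i(k)$.
Agent $i$ receives
\begin{align*}
\nu_i(t_k)&=\textstyle\sum_{j\in\mathcal{N}_i(k)}\xi_{ij}(k)\,\mu_j(t_k),\\
\nu_i'(t_k)&=\textstyle\sum_{j\in\mathcal{N}_i(k)}\xi_{ij}(k),
\end{align*}
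with unknown coefficients $\xi_{ij}(k)>0$.
As in~\cite{epp2024}, we always have $i\in\mathcal{N}_i(k)$.
The agent computes
\[
\zeta_i(t_k)=\frac{\nu_i(t_k)}{\nu_i'(t_k)}=\sum_{j\in\mathcal{N}}h_{ij}(k)\,\mu_j(t_k),
\]
where $h_{ij}(k)=\xi_{ij}(k)/\nu_i'(t_k)$ for $j\in\mathcal{N}_i(k)$ and $h_{ij}(k)=0$ otherwise.
The matrix $H_k=[h_{ij}(k)]$ is row-stochastic.

\begin{assumption}[Connectivity] \label{as:graph}
There is a constant $B\in\N$ such that the union of any $B$ consecutive graphs $\mathcal{G}(t_k)$ is rooted.
\end{assumption}

The graphs may be random and may depend on the past.
We regard $\xi_{ij}(k)$ as defined for all pairs, although only its values on arcs are used.
Let $\mathcal{F}_k$ be the $\sigma$-field generated by the graphs and coefficients of the updates $0,\dots,k-1$.

\begin{assumption}[Deep fades] \label{as:fade}
There are $\xi_0>0$ and, for each $\varepsilon>0$, a number $\pi(\varepsilon)>0$ such that
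\[
\Prob\Big(\max_{i,j}|\xi_{ij}(k)-\Xi_{ij}|<\varepsilon \;\Big|\; \mathcal{F}_k\Big)\geq\pi(\varepsilon)
\]
for all $k$ and all $\mathcal{F}_k$-measurable $\Xi\in[0,\xi_0]^{n\times n}$.
\end{assumption}
This holds if the coefficients are independent of each other and of the past, and each link has a fixed density that is positive on $(0,\xi_0)$.
Examples are Rayleigh fading, Rician fading and the uniform law on $(0,1)$ used in the simulations of~\cite{epp2024}.

\section{Control Strategy} \label{sec:ctrl}
Agent $i$ stores a reference $\vartheta_i\in\R^2$, with $\vartheta_i(0)=p_i(0)$, and a diagonal gain matrix $\Gamma_i\in\R^{2\times2}$.
Both change only at update times.

\subsection{Flow Dynamics}
The repulsive potential of~\cite{epp2024} is $\rho(p)=\sum_{i<j}\psi(\norm{p_i-p_j})$, where
\begin{equation} \label{eq:psi}
\psi(\ell)=\frac{\delta_c(\delta_c-\delta_s)^2}{\ell-\delta_s}+\frac{\ell^2}{2}-\frac{3\delta_c^2}{2}+\delta_c\delta_s
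\end{equation}
for $\delta_s<\ell\leq\delta_c$ and $\psi(\ell)=0$ for $\ell>\delta_c$.
The derivative $\psi'$ is locally Lipschitz on $(\delta_s,\infty)$ and negative on $(\delta_s,\delta_c)$.
Both $\psi$ and $|\psi'|$ tend to infinity as $\ell\downarrow\delta_s$.
The repulsion $r=-\nabla\rho$ can be written as
\[
r_i=\sum_{j\neq i}w_{ij}(p_i-p_j),\qquad w_{ij}=-\frac{\psi'(\norm{p_i-p_j})}{\norm{p_i-p_j}} .
\]
Here $w_{ij}=w_{ji}$ is positive for agents in contact and zero otherwise.
Between updates, the agents follow
\begin{equation} \label{eq:flow}
\dot p_i=r_i(p)-\Gamma_i\,(p_i-\vartheta_i).
\end{equation}

\subsection{Jump Dynamics}
At every update, agent $i$ broadcasts $\mu_i(t_k)=\vartheta_i(t_k)-d_i$ and sets
\begin{equation} \label{eq:jump}
\vartheta_i(t_k^+)=\zeta_i(t_k)+d_i .
\end{equation}
Fix any $a>0$ and $\nu_0>0$, and let $g(s)=a\min\{1,s/\nu_0\}$.
We take $\Gamma_i=a\mathbb{I}_2$ on $(t_0,t_1]$ and, for odd $k$,
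\begin{equation} \label{eq:gain}
\Gamma_i=\diag\big(g(\nu_i'(t_{k-1})),\,g(\nu_i'(t_k))\big)
\end{equation}
on $(t_k,t_{k+2}]$.
A gain thus has its nominal value $a$ unless the corresponding pilot is below $\nu_0$.
We call \eqref{eq:flow}--\eqref{eq:gain} the \emph{jump-flow system}.

We first record some properties of the repulsion.
Symmetry of $w_{ij}$ gives, for all real $v_1,\dots,v_n$,
\begin{equation} \label{eq:sum}
\sum_i v_i\,r_i^y=\sum_{i<j}w_{ij}(y_i-y_j)(v_i-v_j).
\end{equation}
Call a set $I\subseteq\mathcal{N}$ \emph{isolated} if none of its agents is in contact with an agent outside $I$.

\begin{lemma} \label{lem:cut}
The following hold on $\mathcal{S}$, also with $y$ replaced by $-y$ or $x$.
\begin{itemize}
\item[(a)] If $I$ is isolated, then $\sum_{i\in I}r_i=0$.
\item[(b)] If $y_i>y_j$ for all $i\in I$, $j\notin I$, and $\sum_{i\in I}r_i^y\leq0$, then $I$ is isolated.
\item[(c)] If $\sum_i y_ir_i^y\leq0$, then agents in contact have equal $y$-coordinates, and $r_i^y=0$ for all $i$.
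\end{itemize}
\end{lemma}
\begin{proof}
Use \eqref{eq:sum} and its analogue for $x$.
For (a) and (b), let $v$ be the indicator of $I$.
For (c), let $v_i=y_i$.
\end{proof}

\begin{proposition}[Collision Avoidance] \label{prop:safe}
Let $R$ be a compact axis-parallel rectangle and $\rho_0\geq0$.
There is a compact set $X\subset\mathcal{S}$ with the following property.
Suppose that $p(0)\in\mathcal{S}\cap R^n$ and $\rho(p(0))\leq\rho_0$, that the references are piecewise constant with values in $R$, and that the gains are piecewise constant and diagonal with entries in $[0,a]$.
Then \eqref{eq:flow} has a unique solution for all $t\geq0$, and it stays in $X$.
\end{proposition}
\begin{proof}
We first bound the positions on the maximal interval of existence.
Let $b$ be the largest $x$-coordinate in $R$, let $b_m=b+(n-m)\delta_c$, and define
\[
G(p)=\max_{I\subseteq\mathcal{N}}\Big(\sum_{i\in I}x_i-\sum_{m=1}^{|I|}b_m\Big).
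\]
The empty set is allowed, so $G(p(0))=0$.
Let $I$ be a maximizing set of size $m\geq1$.
Removing or adding an agent cannot increase the value.
Hence $x_i\geq b_m\geq b$ for $i\in I$, and $x_j\leq b_m-\delta_c$ for $j\notin I$.
So $I$ is isolated, and Lemma~\ref{lem:cut}(a) gives $\sum_{i\in I}\dot x_i\leq0$.
The right derivative of $G(p(t))$ is therefore nonpositive, and $x_i\leq b_1$ for all $i$ at all times.
The same argument applies to the other three sides of $R$.

The stacked attraction term is thus bounded in norm by a constant $\bar u$, and $\dot\rho\leq-\norm{r}(\norm{r}-\bar u)$.
Consider a pair $i,j$ at distance $\ell$.
Let $v=(p_i-p_j)/\ell$ and $I=\{l: v^Tp_l\geq v^Tp_i\}$.
Every pair separated by $I$ contributes a nonnegative amount to $\sum_{l\in I}v^Tr_l$, and the pair $i,j$ contributes $|\psi'(\ell)|$.
Hence $\sqrt n\,\norm{r}\geq|\psi'(\ell)|$.
If $\rho$ is large, some distance is close to $\delta_s$.
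There is therefore a constant $\bar\rho\geq\rho_0$ such that $\rho\geq\bar\rho$ implies $\norm{r}\geq\bar u$.
It follows that $\rho\leq\bar\rho$ along the solution.
The two bounds define a compact subset of $\mathcal{S}$, and the vector field is locally Lipschitz on $\mathcal{S}$.
\end{proof}

\section{Convergence} \label{sec:conv}
We use the two notions of~\cite{epp2024}.
\begin{definition}
The system is \emph{convergent} if $\dot p_i(t)\to0$ for all $i$.
It \emph{achieves the desired formation} if there is $\bar p^*\in\R^2$ with $p_i(t)-d_i\to\bar p^*$ for all $i$.
\end{definition}

Write $\tilde p_i=p_i-d_i$ and $\tilde\vartheta_i=\vartheta_i-d_i$, and let $\mathcal{C}$ be the convex hull of $\tilde p_1(0),\dots,\tilde p_n(0)$.

\begin{theorem} \label{thm:main}
Let Assumptions~\ref{as:form}--\ref{as:fade} hold, let $a,\nu_0>0$, and let $p(0)\in\mathcal{S}$.
There are constants $C,\lambda>0$ such that the jump-flow system has the following properties.
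\begin{itemize}
\item[(i)] For all realizations, $p(t)$ stays in one compact subset of $\mathcal{S}$. In particular, no collision occurs.
\item[(ii)] There is a random time $T$ with $\Prob(T>t)\leq Ce^{-\lambda t}$ after which all distances exceed $\delta_c$.
\item[(iii)] There is a random point $\bar p^*\in\mathcal{C}$ such that
\[
\E\Big[\sup_{s\geq t}\max_i\big(\norm{\tilde p_i(s)-\bar p^*}+\norm{\dot p_i(s)}\big)\Big]\leq Ce^{-\lambda t}.
\]
\end{itemize}
In particular, with probability one the system is convergent and achieves the desired formation.
\end{theorem}

We first treat the references, then the deterministic steering problem, and finally combine the two.

\subsection{Consensus of the References}
Let $e_k=\max_{i,j}\norm{\tilde\vartheta_i(t_k)-\tilde\vartheta_j(t_k)}_\infty$.
The following argument is classical, cf.~\cite{ren,tahbaz}.

\begin{proposition} \label{prop:cons}
The convex hulls of the points $\tilde\vartheta_i(t_k)$ are nested, and $\E e_k$ decays exponentially in $k$.
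Almost surely, the hulls shrink to a point $\bar p^*\in\mathcal{C}$.
\end{proposition}
\begin{proof}
Update $k$ multiplies each coordinate vector of $\tilde\vartheta$ by $H_k$.
So the hulls are nested and $e_k$ is nonincreasing.
Let $L=B(n-1)^2$.
Given $\mathcal{F}_k$, with probability at least $\pi(\xi_0/4)^L$ all coefficients of the next $L$ updates lie in $(\xi_0/4,3\xi_0/4)$.
All nonzero $h_{ij}$ of these updates, including the diagonal ones, are then at least $1/(3n)$.

Split these updates into $(n-1)^2=n(n-2)+1$ windows of length $B$.
Some node $j$ is a root in at least $n-1$ windows.
The set of positive entries in column $j$ of the running matrix product never shrinks.
Until it is full, it grows in each of those windows, since some arc leaves it.
So all entries in column $j$ of $H_{k+L-1}\cdots H_k$ are at least $(3n)^{-L}$, and $e_{k+L}\leq(1-(3n)^{-L})e_k$ on this event.
Taking expectations proves the claim.
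\end{proof}

\subsection{Steering with Nonnegative Gains}
Throughout this subsection the references are fixed at $d$, and $z=p-d$.
Put $\underline\tau=2\underline\Delta$, $\bar\tau=2\bar\Delta$ and
\[
\alpha=\min\{a,\;a\xi_0/\nu_0,\;1/\bar\tau\}.
\]
Let $\Lambda$ be the set of diagonal $2n\times2n$ matrices with entries in $[0,\alpha]$.
For $\Gamma\in\Lambda$, let $\varphi_\Gamma^t$ be the forward flow on $\mathcal{S}$ of
\begin{equation} \label{eq:nominal}
\dot p=r(p)-\Gamma z .
\end{equation}

\begin{definition}
A nonempty compact set $K\subset\mathcal{S}$ is \emph{persistent} if, for all $q\in K$ and $\Gamma\in\Lambda$, there is $\tau\in[\underline\tau,\bar\tau]$ with $\varphi_\Gamma^\tau(q)\in K$.
\end{definition}
No choice of gains is sure to lead out of a persistent set.
The next proposition is the core of the paper.

\begin{proposition} \label{prop:core}
Under Assumption~\ref{as:form}, every persistent set contains $d$.
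\end{proposition}

We place the agents one after another, as in prioritized planning~\cite{erdmann}.
Agents that are already placed may have to make room for later ones.
We therefore hold only their $x$-coordinates and let them yield vertically.
This preserves their vertical order where it matters, so they can be brought back.
Instead of constructing trajectories, we minimize a sequence of potentials over the persistent set.

Fix a persistent set $K$, and number the agents so that $d_1^x<\dots<d_n^x$.
By Assumption~\ref{as:form}, there is $\sigma\in(0,(\delta_c-\delta_s)/4)$ such that, for all $i\neq j$, each of the numbers
\begin{equation} \label{eq:sigma}
\begin{gathered}
|d_i^x-d_j^x|,\qquad |d_i^y-d_j^y|,\\
\big||d_i^x-d_j^x|-\delta_c\big|,\qquad \norm{d_i-d_j}-\delta_c
\end{gathered}
\end{equation}
exceeds $4\sigma$.
Choose $\beta>0$ with $\beta\leq\alpha\sigma^2/2$ and $\beta<\psi(\delta_c-2\sigma)$.

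Call a pair $i\neq j$ \emph{stacked} if $|d_i^x-d_j^x|<\delta_c$.
For $0\leq m\leq n$, let $K_m$ be the compact set of all $p\in K$ such that
\begin{equation} \label{eq:order}
(y_i-y_j)(d_i^y-d_j^y)\geq0
\end{equation}
for all stacked pairs with $i,j\leq m$.
In particular, $K_0=K$.
A function $\Phi=\rho+W$ is \emph{$m$-admissible} if
\[
W=\frac12\sum_{c=1}^{2n}\big(\alpha_c^+[z_c]_+^2+\alpha_c^-[z_c]_-^2\big),\qquad \alpha_c^\pm\in[0,\alpha],
\]
where $c$ runs over the scalar coordinates, and $\alpha_c^\pm=\alpha$ for the coordinates $z_1^x,\dots,z_m^x$.
Wherever $\Phi\leq\beta$, every quantity $[z_c]_\pm$ whose coefficient is $\alpha$ is at most $\sigma$.
A \emph{critical point} always means a zero of the full gradient in $\R^{2n}$, i.e., a point where $r=\nabla W$.

\begin{lemma}[Descent] \label{lem:descent}
Let $\Phi$ be $m$-admissible and $q\in K_m$.
Suppose that $m=0$ or $\Phi(q)\leq\beta$.
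Then there is $q'\in K_m$ with
\[
\norm{q'-q}^2\leq2\bar\tau\big(\Phi(q)-\Phi(q')\big),
\]
and $\Phi(q')<\Phi(q)$ unless $q$ is a critical point of $\Phi$.
\end{lemma}
\begin{proof}
Let entry $c$ of $\Gamma$ be $\alpha_c^+$ if $z_c\geq0$ at $q$, and $\alpha_c^-$ otherwise.
Let $p(t)=\varphi_\Gamma^t(q)$, and choose $\tau\in[\underline\tau,\bar\tau]$ with $q'=p(\tau)\in K$.
We have $\dot p=-\nabla\Phi+f$, where $f=\nabla W-\Gamma z$.
The entry $f_c(t)$ vanishes unless $z_c$ has passed to the other side of zero.
In that case, $|f_c(t)|\leq\alpha|z_c(t)|\leq\alpha|z_c(t)-z_c(0)|$.
So $\norm{f(t)}\leq\alpha\int_0^t\norm{\dot p}$.
For $t\leq\tau$, the Cauchy--Schwarz inequality and $\alpha\bar\tau\leq1$ give
\begin{align*}
\Phi(p(t))-\Phi(q)&=\int_0^t(f-\dot p)^T\dot p\\
&\leq\frac\alpha2\Big(\int_0^t\norm{\dot p}\Big)^2-\int_0^t\norm{\dot p}^2\\
&\leq-\frac12\int_0^t\norm{\dot p}^2 .
\end{align*}
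Both inequalities of the lemma follow, since $\norm{q'-q}^2\leq\bar\tau\int_0^\tau\norm{\dot p}^2$ and $\dot p(0)=-\nabla\Phi(q)$.

It remains to check \eqref{eq:order} at $q'$ when $m\geq1$.
Along the path we have $\Phi\leq\beta$, so $|z_i^x|\leq\sigma$ for $i\leq m$.
Suppose that a stacked pair $i,j\leq m$ had $y_i=y_j$ at some time.
By \eqref{eq:sigma}, its distance would be less than $\delta_c-2\sigma$, which gives $\rho>\beta$.
Hence $y_i-y_j$ keeps its sign.
\end{proof}

\begin{lemma}[Penalization] \label{lem:penalty}
Let $P$ be $m$-admissible with a zero in $K_m$.
Let $Q=\frac12\sum_{c\in J}z_c^2$, where the coordinates in $J$ have zero coefficients in $P$.
For all small $\eta>0$, the function $P+\eta Q$ is $m$-admissible, its minimum on $K_m$ is at most $\beta/2$, and its minimizers on $K_m$ are critical points.
If for every small $\eta$ some minimizer satisfies $Q=0$, then $P$ and $Q$ have a common zero in $K_m$.
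\end{lemma}
\begin{proof}
Admissibility holds for $\eta\leq\alpha$.
The minimum is $O(\eta)$ because $P$ has a zero in $K_m$, and Lemma~\ref{lem:descent} shows that the minimizers are critical.
Any accumulation point, as $\eta\to0$, of minimizers with $Q=0$ is a common zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Define
\[
P_j=\rho+\frac\alpha2\sum_{i\leq j}(z_i^x)^2 .
\]
For $0\leq m\leq j\leq n$, let $\mathsf{Z}(m,j)$ be the statement that $P_j$ has a zero in $K_m$.

By Lemma~\ref{lem:descent}, a minimizer of $\rho$ on $K$ satisfies $r=0$.
By Lemma~\ref{lem:cut}(c), applied to both coordinates, it has no contacts.
So $\mathsf{Z}(0,0)$ holds.
Step~1 below leads from $\mathsf{Z}(m,m)$ to $\mathsf{Z}(m,n)$.
For $m<n$, Steps~2 and~3 lead from there to $\mathsf{Z}(m+1,m+1)$.
By induction we obtain $\mathsf{Z}(n,n)$, and Step~2 with $m=n$ then gives $d\in K$.

\medskip\noindent
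\emph{Step 1: For $m<j\leq n$, $\mathsf{Z}(m,j-1)$ implies $\mathsf{Z}(m,j)$.}

Apply Lemma~\ref{lem:penalty} with $P=P_{j-1}$ and $Q=\frac12(z_j^x)^2$.
Fix a small $\eta$ and put $\Phi=P+\eta Q$.
Let $\Phi_*$ be its minimum on $K_m$, and let $M$ be the compact set of minimizers.
It suffices to show that $z_j^x$ vanishes somewhere on $M$.
Suppose that it does not.

At every point of $M$ we have $r_i^y=0$ for all $i$, so all contacts are horizontal by Lemma~\ref{lem:cut}(c).
Moreover, $r_j^x=\eta z_j^x\neq0$.
Hence $j$ is in contact with an agent $l$ such that $(x_j-x_l)z_j^x>0$.
All such agents lie on one horizontal ray from $p_j$, so there is a unique nearest one.
Call it the \emph{blocker}.

The blocker is locally constant on $M$.
Indeed, let $l$ be the blocker at $q\in M$, and suppose that points of $M$ converging to $q$ have a blocker $l'\neq l$.
Near $q$, agent $l$ is still in contact with $j$ on the same side, so $l'$ is nearer to $j$ than $l$.
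In the limit, $l'$ lies on the same ray as $l$, at a distance greater than $\delta_s$ and no greater than that of $l$.
This contradicts uniqueness at $q$.

Fix an agent $l$ that occurs as a blocker, and let $M_l\subseteq M$ be the set where it does.
Both $M_l$ and $M\setminus M_l$ are compact.
So $M_l$ has a closed neighborhood $\mathcal{B}$ with $\mathcal{B}\cap M=M_l$.
Let
\[
\Psi=\tfrac12\big((z_j^y)^2+(z_l^y)^2\big),
\]
and for $\kappa>0$ let $q_\kappa$ minimize $\Phi_\kappa=\Phi+\kappa\Psi$ on $K_m\cap\mathcal{B}$.
Then $\Phi_\kappa(q_\kappa)\leq\Phi_*+O(\kappa)$.
Along a sequence $\kappa\to0$, the points $q_\kappa$ therefore converge to some $q_*\in M_l$.
We consider small $\kappa$ in this sequence.

The function $\Phi_\kappa$ is $m$-admissible, and $\Phi_\kappa(q_\kappa)\leq\beta$.
Since $\Phi_\kappa\geq\Phi_*$ on $K_m$, the point $q'$ given by Lemma~\ref{lem:descent} is within $O(\sqrt\kappa)$ of $q_\kappa$.
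It thus lies in $K_m\cap\mathcal{B}$, and $q_\kappa$ must be a critical point of $\Phi_\kappa$.
At $q_\kappa$ we consequently have
\[
r_j^y=\kappa z_j^y,\qquad r_l^y=\kappa z_l^y,\qquad r_i^y=0\ \ (i\neq j,l).
\]
These forces sum to zero.
With $s=y_j-y_l$ and $b=d_j^y-d_l^y\neq0$, this gives
\[
z_j^y=-z_l^y=\tfrac12(s-b),\qquad \Psi(q_\kappa)=\tfrac14(s-b)^2 .
\]
The contact between $j$ and $l$ is horizontal at $q_*$.
So $s\to0$ and $\Psi(q_*)=b^2/4$.
From $\Phi_\kappa(q_\kappa)\leq\Phi_\kappa(q_*)$ and $\Phi(q_\kappa)\geq\Phi(q_*)$ we get $\Psi(q_\kappa)\leq\Psi(q_*)$.
Thus $|s-b|\leq|b|$, and hence $sb\geq0$.
Since $|s|<|b|$ for small $\kappa$,
\[
\sum_i y_ir_i^y=\tfrac\kappa2\,s(s-b)\leq0 .
\]
Lemma~\ref{lem:cut}(c) now gives $r_j^y=0$, that is, $s=b$.
This contradicts $|s|<|b|$.

\medskip\noindent
\emph{Step 2: If $\mathsf{Z}(m,n)$ holds, then $K_m$ contains a point with $\rho=0$, with $z_1=\dots=z_m=0$ and, if $m<n$, with $z_{m+1}^y=0$.}

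Apply Lemma~\ref{lem:penalty} with
\[
P=P_m+\frac\alpha2\sum_{i>m}[z_i^x]_-^2,\quad Q=\frac12\sum_{i\leq\min\{m+1,n\}}(z_i^y)^2 .
\]
Consider a minimizer of $P+\eta Q$.
We show that $Q=0$ there.

For $l\leq m<i$ we have $x_i\geq d_i^x-\sigma>d_l^x+\sigma\geq x_l$.
Also, $r_i^x=-\alpha[z_i^x]_-\leq0$ for $i>m$.
By Lemma~\ref{lem:cut}(b), the set $\{m+1,\dots,n\}$ is isolated.
If $m<n$, summing $r_i^y$ over this set gives $\eta z_{m+1}^y=0$.

Now let $i,l\leq m$ be in contact.
Then $|d_i^x-d_l^x|<\delta_c+2\sigma$, so the pair is stacked by \eqref{eq:sigma} and satisfies \eqref{eq:order}.
Furthermore, $|y_i-y_l|<|d_i^y-d_l^y|$.
Otherwise the distance would be at least $\norm{d_i-d_l}-2\sigma>\delta_c$.
These two facts give $(y_i-y_l)(z_i^y-z_l^y)\leq0$.
As $\{1,\dots,m\}$ is isolated, \eqref{eq:sum} yields
\begin{align*}
\eta\sum_{i\leq m}(z_i^y)^2&=\sum_{i\leq m}z_i^yr_i^y\\
&=\sum_{i<l\leq m}w_{il}(y_i-y_l)(z_i^y-z_l^y)\leq0 .
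\end{align*}
So $Q=0$.
A common zero of $P$ and $Q$ is the required point.

\medskip\noindent
\emph{Step 3: For $m<n$, the conclusion of Step~2 implies $\mathsf{Z}(m+1,m+1)$.}

Put $j=m+1$.
Split $\{1,\dots,m\}$ into the set $I^+$ of agents with $d_i^y>d_j^y$ and the set $I^-$ of agents with $d_i^y<d_j^y$.
Apply Lemma~\ref{lem:penalty} with $Q=\frac12(z_j^x)^2$ and
\[
P=P_m+\frac\alpha2\Big((z_j^y)^2+\sum_{i\in I^+}[z_i^y]_-^2+\sum_{i\in I^-}[z_i^y]_+^2\Big).
\]
The point from Step~2 is a zero of $P$.
At a minimizer of $P+\eta Q$ we have $|y_j-d_j^y|\leq\sigma$.
We also have $y_i>d_j^y+3\sigma$ on $I^+$ and $y_i<d_j^y-3\sigma$ on $I^-$.

An agent above the height $d_j^y+2\sigma$ thus either belongs to $I^+$, so that $r_i^y\leq0$, or has an index greater than $j$, so that $r_i=0$.
By Lemma~\ref{lem:cut}(b), these agents form an isolated set.
The same holds for the agents below $d_j^y-2\sigma$.
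The remaining agents therefore form an isolated set, which consists of $j$ and agents of larger index.
Summing $r_i^x$ over it gives $\eta z_j^x=0$.

Hence $P$ and $Q$ have a common zero in $K_m$.
At this point $P_{m+1}=0$, the agents of $I^+$ are above $j$, and those of $I^-$ are below $j$.
So the point belongs to $K_{m+1}$.
\end{proof}

Compactness turns Proposition~\ref{prop:core} into a uniform steering property.
Let $U_0=\{p:\norm{p-d}_\infty<\sigma/4\}$.

\begin{proposition}[Steering] \label{prop:steer}
Under Assumption~\ref{as:form}, for every compact $Y\subset\mathcal{S}$ there is $N\in\N$ with the following property.
For all $q\in Y$ and $\tau_1,\dots,\tau_N\in[\underline\tau,\bar\tau]$, there are $\Gamma^1,\dots,\Gamma^N\in\Lambda$ such that
\[
\varphi_{\Gamma^N}^{\tau_N}\circ\dots\circ\varphi_{\Gamma^1}^{\tau_1}(q)\in U_0 .
\]
\end{proposition}
\begin{proof}
Let $U_{m+1}$ be the set of all $q\in\mathcal{S}$ for which some $\Gamma\in\Lambda$ satisfies $\varphi_\Gamma^\tau(q)\in U_m$ for all $\tau\in[\underline\tau,\bar\tau]$.
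These sets are open, since the interval is compact.
There are no contacts in $U_0$, so $U_0$ is forward invariant under \eqref{eq:nominal}.
By induction, $U_m\subseteq U_{m+1}$.

Let $\hat Y$ be the closure of the set of points reachable from $Y$ by finitely many flows \eqref{eq:nominal}.
It is a compact subset of $\mathcal{S}$ by Proposition~\ref{prop:safe}, and it is forward invariant by continuity.
Consider the compact set $K=\hat Y\setminus\bigcup_mU_m$.
Let $q\in K$ and $\Gamma\in\Lambda$.
If the compact arc $\{\varphi_\Gamma^\tau(q):\underline\tau\leq\tau\leq\bar\tau\}$ missed $K$, it would lie in a single $U_m$, and $q$ would belong to $U_{m+1}$.
So $K$ is empty or persistent.
Since $d\notin K$, Proposition~\ref{prop:core} shows that it is empty.
By compactness, $\hat Y\subseteq U_N$ for some $N$, and the gains can be chosen one after another.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
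All $\tilde\vartheta_i$ stay in $\mathcal{C}$.
Choose a rectangle $R$ that contains all sets $d_i+\mathcal{C}$, and hence all $p_i(0)$.
Proposition~\ref{prop:safe} with $\rho_0=\rho(p(0))$ gives a compact set $X$ and proves (i).

\medskip\noindent
\emph{An invariant region.}
Let $D(t)$ be the diameter, in the maximum norm, of the $2n$ points $\tilde p_i(t)$ and $\tilde\vartheta_i(t)$.
Let $T$ be the first update time with $D<\sigma$, and consider the bounding box of these points at time $T$.
The $\tilde\vartheta_i$ stay in this box.
Without repulsion, each coordinate of $\tilde p_i$ moves towards that of $\tilde\vartheta_i$, so the $\tilde p_i$ stay in it too.
By \eqref{eq:sigma}, all distances then exceed $\delta_c$, and the repulsion is indeed zero.
By uniqueness, this describes the solution for all $t\geq T$.

\medskip\noindent
\emph{Reaching the region.}
Let $Y$ be the compact set of configurations $(p_i-c)_{i\in\mathcal{N}}$ with $p\in X$ and $c\in\mathcal{C}$.
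Take $N$ from Proposition~\ref{prop:steer}.
Fix an even $k$ and put $c=\tilde\vartheta_1(t_k)$.

We define a comparison trajectory.
It agrees with $p$ up to $t_k$ and has the constant references $d_i+c$ afterwards.
It keeps the current gains until $t_{k+1}$.
On $(t_{k+2m-1},t_{k+2m+1}]$, for $m=1,\dots,N$, it uses the gains $\Gamma^m$ of Proposition~\ref{prop:steer}, applied after translation by $-c$.
By Proposition~\ref{prop:safe} it stays in $X$.
At time $t_{k+2N+1}$, each of its agents is within $\sigma/4$ of $d_i+c$ in the maximum norm.
Since $U_0$ is open, we may take the first suitable gain sequence from a fixed countable dense subset of $\Lambda^N$.
The choice is then $\mathcal{F}_k$-measurable.

The true gains on these intervals are set by the updates $k,\dots,k+2N-1$, each of which supplies one gain per agent.
A desired gain $\gamma_i\in[0,\alpha]$ equals $g(s_i)$ for $s_i=\gamma_i\nu_0/a\in[0,\xi_0]$.
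Apply Assumption~\ref{as:fade} with $\Xi=\diag(s_1,\dots,s_n)$.
On the event described there, $|\nu_i'-s_i|<n\varepsilon$ for all $i$, whatever the graph.
Given $\mathcal{F}_k$, with probability at least $\pi(\varepsilon)^{2N}$ all true gains are thus within $an\varepsilon/\nu_0$ of the desired ones.

Suppose that this happens and that $e_k\leq\varepsilon$.
All later references are then within $\varepsilon$ of $d_i+c$ in the maximum norm.
The function $r$ is Lipschitz on the compact set $X$.
By Gr\"onwall's inequality, the two trajectories differ by at most $C_1\varepsilon$ up to $t_{k+2N+1}$, with a deterministic constant $C_1$ independent of $k$ and $\varepsilon$.
Fix $\varepsilon$ with $\max\{1,C_1\}\varepsilon\leq\sigma/4$.
Then $D(t_{k+2N+1})<\sigma$.

On the event $\{e_k\leq\varepsilon\}$ we have thus shown
\[
\Prob(T\leq t_{k+2N+2}\mid\mathcal{F}_k)\geq\pi(\varepsilon)^{2N}.
\]
Since $e_k$ is nonincreasing, iteration gives
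\[
\Prob(T>t_{k+m(2N+2)})\leq\Prob(e_k>\varepsilon)+\big(1-\pi(\varepsilon)^{2N}\big)^m .
\]
Take $k=2m$.
Proposition~\ref{prop:cons}, Markov's inequality and $t_k\leq k\bar\Delta$ now prove (ii).

\medskip\noindent
\emph{Decay inside the region.}
Let $\bar p^*$ be the point from Proposition~\ref{prop:cons}, and let $\gamma_i^x(t)$ be the $x$-gain of agent $i$.
On $\{T\leq t_k\}$, variation of constants gives, for all $s\geq t_{2k}$,
\[
|(\tilde p_i(s)-\bar p^*)^x|\leq\sigma\exp\Big(-\int_{t_k}^{t_{2k}}\gamma_i^x(t)\,dt\Big)+e_k .
\]
Each gain in \eqref{eq:gain} is held for a time of at least $\underline\tau$.
By Assumption~\ref{as:fade} with $\Xi=\xi_0\mathbb{I}_n$, it is at least $g(\xi_0/2)$ with conditional probability at least $\pi(\xi_0/2)$.
So the expectation of the right-hand side decays exponentially in $k$.
The $y$-coordinate is treated in the same way, and
\[
\norm{\dot p_i(s)}\leq a\big(\norm{\tilde p_i(s)-\bar p^*}+\sqrt2\,e_k\big).
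\]
The event $\{T>t_k\}$ has exponentially small probability, and on it positions and velocities are bounded by a constant because of (i).
This proves (iii).
The supremum in (iii) is nonincreasing in $t$, so it tends to zero almost surely. \qed

\begin{remark}
Assumption~\ref{as:fade} was used only in Proposition~\ref{prop:cons} and to produce the gains.
Suppose instead that the nonzero $h_{ij}(k)$ are bounded below by a positive constant, and that the agents draw the entries of \eqref{eq:gain} independently and uniformly from $[0,a]$.
With these draws included in $\mathcal{F}_k$, both uses remain valid.
The conclusions of Theorem~\ref{thm:main} then hold for such channels too, including channels that do not fade.
\end{remark}

\begin{remark}
Some condition on the axes is needed.
If $n=2$, $d_1^y=d_2^y$, and the agents start on a horizontal line in the wrong order, they stay on that line and never pass each other.
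\end{remark}

\section{A Four-Agent Example} \label{sec:example}
We now show that a time-varying channel does not remove the local minima of the controller in~\cite{epp2024}.
There, an agent is \emph{in danger} if another agent is at distance at most $\delta_c$.
An agent in danger broadcasts $\tilde\vartheta_i$, any other agent broadcasts $\tilde p_i$, and the references are updated by \eqref{eq:jump}.
As long as no agent ceases to be in danger, the flow is \eqref{eq:flow} with $\Gamma_i=a\mathbb{I}_2$.
We need no other property of that controller.

\begin{proposition} \label{prop:trap}
Consider the well-posed square formation
\[
d_1=-d_2=(0,\tfrac34\delta_c),\qquad d_3=-d_4=(\tfrac34\delta_c,0).
\]
For every sufficiently small $a>0$, there are $\varepsilon>0$ and a nonempty open set of initial configurations, with all distances greater than $\delta_c$, for which the following holds.
If $|h_{ij}(0)-\frac14|<\varepsilon$ for all $i,j$, then the controller of~\cite{epp2024} does not achieve the formation, whatever the later graphs and coefficients.
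\end{proposition}
\begin{proof}
Rescale so that $\delta_c=1$.
Let $W=\frac12\norm{p-d}^2$ and $V=\rho+aW$.
Consider the rhombus
\[
q_1=-q_2=(0,\tfrac{\sqrt3}{2}),\qquad q_4=-q_3=(\tfrac12,0),
\]
in which agents $3$ and $4$ are on the wrong sides.
All pairs except $\{1,2\}$ are at distance one.

\emph{A stable equilibrium.}
Near $q$, smooth coordinates are given by these five distances $\ell_e$ and by $s\in\R^3$, which consists of the mean position and the angle of $p_4-p_3$.
Rotating $q$ by $\theta$ and translating it by $v$ gives
\[
W=\mathrm{const}+2\norm{v}^2-\tfrac34(\sqrt3-1)\cos\theta .
\]
So at $q$ we have $\partial_sW=0$, and $\partial_s^2W$ is positive definite.
Let $\hat\psi$ be the expression \eqref{eq:psi}, continued beyond $\ell=1$.
Then $\hat\psi'(1)=0$ and $\hat\psi''>0$.
The critical points of $\hat V=\sum_e\hat\psi(\ell_e)+aW$ are the solutions of
\[
\hat\psi'(\ell_e)+a\,\partial_{\ell_e}W=0,\qquad \partial_sW=0 .
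\]
The implicit function theorem at $a=0$ gives, for small $a$, a unique solution $q_a$ in a fixed neighborhood of $q$.
The Hessian of $\hat V$ at $q_a$ has the $\ell$-block $\hat\psi''(1)\mathbb{I}_5+O(a)$, with Schur complement $a\,\partial_s^2W(q)+O(a^2)$.
It is therefore positive definite.

\emph{A trajectory that reaches it.}
The flow $\dot p=-\nabla V$ preserves the configurations with $p_1=-p_2=(0,y)$ and $p_4=-p_3=(x,0)$.
For these, put $\ell_1=2x$, $\ell_2=\sqrt{x^2+y^2}$ and $f_e=-\hat\psi'(\ell_e)/a$.
Note that $f_e$ decreases strictly with $\ell_e$.
On the rectangle $(f_1,f_2)\in[0,\frac43]\times[0,1]$ we have $p=q+O(a)$, and
\begin{align*}
\dot x/a&=-(x+\tfrac34)+f_1+2f_2\,x/\ell_2,\\
\dot y/a&=-(y-\tfrac34)+2f_2\,y/\ell_2 .
\end{align*}
Hence
\begin{align*}
\dot\ell_1/a&=2\big(f_1+f_2-\tfrac54\big)+O(a),\\
\dot\ell_2/a&=\tfrac12f_1+2f_2-\tfrac18(11-3\sqrt3)+O(a).
\end{align*}
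Since $\frac23<\frac18(11-3\sqrt3)<2$, the vector field points strictly inward on all four sides for small $a$.
The trajectory through $q$, where $f_1=f_2=0$, thus enters the rectangle and stays in its interior.
As a gradient trajectory, it converges to $q_a$, which must also lie in the interior.
So all five distances are less than one at $q_a$, we have $V=\hat V$ near $q_a$, and $q_a$ is exponentially stable.

All five distances have negative derivatives at $q$.
Following the trajectory backwards for a short time, less than $t_1$, gives a configuration $p^0$ with all distances greater than one and $\sum_i(p_i^0-d_i)=0$.

\emph{Robustness.}
If $p(0)$ is close to $p^0$ and $\varepsilon$ is small, all $\tilde\vartheta_i(t_0^+)$ are as close to zero as we wish.
Consider \eqref{eq:flow} with $\Gamma_i=a\mathbb{I}_2$ and any references for which the $\tilde\vartheta_i$ remain this small.
By continuous dependence, each of the five distances crosses the value one exactly once, before $t_1$.
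It stays below one until the trajectory reaches a small neighborhood of $q_a$.
By exponential stability, the trajectory then stays near $q_a$ forever.
So no agent ceases to be in danger, and from $t_1$ on all agents broadcast $\tilde\vartheta_i$.
By induction over the updates, the $\tilde\vartheta_i$ stay in the convex hull of the $\tilde\vartheta_j(t_0^+)$, so they do remain small.
Five pairs thus stay in contact forever, and the formation is not achieved.
\end{proof}

If the first graph is complete and its coefficients are independent and uniform on $(0,1)$, the condition on $h_{ij}(0)$ has positive probability.
The failure therefore requires no exact symmetry.
For the same square, gain and initial configurations, under Assumptions~\ref{as:graph} and~\ref{as:fade} and in any frame satisfying \eqref{eq:axes}, the system \eqref{eq:flow}--\eqref{eq:gain} achieves the formation with probability one.

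\section{Conclusion} \label{sec:concl}
In OtA consensus, the pilot normally serves only to normalize the received signal.
We have used it to scale the attraction along the two axes as well.
With deep fades, jointly rooted graphs and generic axes, the potential field of~\cite{epp2024} then leads from every collision-free configuration to any well-posed formation, almost surely and with no additional transmissions.

The horizon $N$ in Proposition~\ref{prop:steer} comes from a compactness argument.
The constants of Theorem~\ref{thm:main} are therefore not explicit, and escaping a local minimum may take very long in a large team.
Explicit bounds, receiver noise and higher-order dynamics remain open for this controller.

\end{document}
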